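# What Are Target Covariates Worth for Policy Adaptation Under Covariate Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for adapting a treatment policy to a new population combine labeled source data with unlabeled target covariates. In this paper, we determine when adaptation is possible and how much the target covariates can contribute. First, for arbitrary classes of treatment effects, bounded density ratios and benchmark policies, we show that the regret can be made uniformly small if and only if a combinatorial *adaptation dimension* is finite at every scale. The learner may return a policy outside the benchmark class. Then, we show that target covariates are never necessary: every model that is learnable with exact knowledge of the target distribution is learnable with no target data. Moreover, in every model, $n_1$ source and $n_0$ target observations can be replaced by $\min\{n_1^{3/2},\,n_0+n_1\}$ source observations, up to logarithms and polynomial losses in the accuracy. This formula, including the exponent $3/2$, is sharp. Finally, for finite classes we determine the worst-case minimax regret up to constants for all sample sizes.

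## 1 Introduction

Treatment rules are often learned in one population and deployed in another. A trial records covariates, treatments and outcomes, whereas a hospital that wishes to use it may record only covariates. If the best rule must be chosen from a restricted class, a change in the covariate distribution can change which rule is best.

Liu et al. [2025] address this problem by maximizing a doubly robust, semiparametrically efficient estimator of the target reward. Their guarantees are useful when the nuisance functions are estimated well, and their method requires a target dataset. Two more basic questions remain. For which models can *any* method adapt a policy? And what does the target dataset contribute? Efficiency theory does not settle either question, because choosing a good policy can be easier than estimating its reward.

In this article, we answer both questions for source studies with a known propensity score and bounded covariate shift. We assume no smoothness, convexity or parametric form.

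The main contributions are as follows: (1) We give a necessary and sufficient condition for policy adaptation, and a learner that succeeds under this condition without target data; (2) We prove an exchange law between target and source observations that holds in every model, and we show that it is sharp; (3) We derive the exact order of the worst-case minimax regret for finite classes, which shows at what sample size target covariates begin to help.

## 2 Problem Formulation

### 2.1 Notation and Setup

Let $X\in\mathcal X$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y(0),Y(1)\in[0,1]$ the potential outcomes, with $Y=Y(A)$. To avoid questions of measurability, $\mathcal X$ is countable, for example $\mathbb Q^p$.

The source dataset consists of $n_1$ independent copies of $(X,A,Y)$ with $X\sim P$. The target dataset consists of $n_0$ further independent draws from $Q$. We write $n_0=\infty$ when the learner is given $Q$ itself.

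Fix $\kappa\in(0,1/2]$. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences. The notation $\tilde O$ hides such constants and logarithmic factors.

**Assumption 1.** In the source domain, $(Y(0),Y(1))$ is independent of $A$ given $X$. The propensity score $e_1(X)$ is known and lies in $[\kappa,1-\kappa]$.

**Assumption 2 (Transportability).** The law of $(Y(0),Y(1))$ given $X$ is the same in both domains, and $dQ/dP=w/\mathbb E_Pw$ for some $w:\mathcal X\to[\kappa,1]$.

In terms of the sampling score $s$ of Liu et al., $w$ is proportional to $(1-s)/s$. The constant of proportionality is free, like the intercept of a logistic regression.

### 2.2 Formulation

Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. A policy $\pi:\mathcal X\to[0,1]$ has target reward
$$R(\pi)=\mathbb E_Q[Y(0)]+\mathbb E_Q[\tau(X)\pi(X)].$$

A *model* is a triple of nonempty classes
$$\mathcal T\subset[-1,1]^{\mathcal X},\qquad \mathcal W\subset[\kappa,1]^{\mathcal X},\qquad \Pi\subset\{0,1\}^{\mathcal X}.$$
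Its minimax regret is
$$\mathrm{Reg}(n_0,n_1)=\inf_{\hat\pi}\ \sup\ \Big\{\sup_{\pi\in\Pi}R(\pi)-\mathbb ER(\hat\pi)\Big\}.$$
The outer supremum is over all $P$, all $w\in\mathcal W$, and all outcome laws with $\tau\in\mathcal T$. The infimum is over all randomized learners that return a policy $\hat\pi:\mathcal X\to[0,1]$. The minimax regret is nonincreasing in both arguments.

Thus $\Pi$ is a benchmark, and $\hat\pi$ need not belong to it. Our lower bounds also apply to learners confined to $\Pi$. Our source-only upper bounds require the freedom to leave $\Pi$, as Section 5 shows.

## 3 Adaptation Dimension and Learnability

### 3.1 The Adaptation Dimension

The oracle policy $1\{\tau\ge0\}$ does not depend on $Q$. The shift can therefore matter only where the sign of $\tau$ is hard to learn and the benchmark policies disagree.

Let $\gamma,\beta\in(0,1/2]$, and let $S\subset\mathcal X$ be finite. A class $\mathcal F$ *$\beta$-shatters* $S$ with thresholds $(r_x)$ if, for every $\sigma\in\{\pm1\}^S$, some $f\in\mathcal F$ satisfies $\sigma_x(f(x)-r_x)\ge\beta$ on $S$.

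**Definition 1.** The set $S$ is *$(\gamma,\beta)$-hard* if $\mathcal T$ $\gamma$-shatters $S$ with all thresholds equal to zero, and at least one of the following holds:

(a) $\Pi$ realizes every binary pattern on $S$;

(b) $\mathcal W$ $\beta$-shatters $S$ with some thresholds, and two policies in $\Pi$ disagree at every point of $S$.

The *adaptation dimension* $D(\gamma,\beta)$ is the supremum of the sizes of hard sets.

Subsets of hard sets are hard. The dimension can be finite even when each of the three classes shatters arbitrarily large sets.

### 3.2 Learnability and the Exchange Law

**Theorem 1 (Value of Target Covariates).** *For every model, the following are equivalent.*

*(i) $D(\gamma,\beta)<\infty$ for all $\gamma,\beta$.*

*(ii) For every $\varepsilon>0$ there is an $n_1$ with $\mathrm{Reg}(\infty,n_1)\le\varepsilon$.*

*(iii) For every $\varepsilon>0$ there is an $n_1$ with $\mathrm{Reg}(0,n_1)\le\varepsilon$.*

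*Moreover, if $\varepsilon\in(0,1/2]$ and $\mathrm{Reg}(n_0,n_1)\le c\varepsilon^3$, then $\mathrm{Reg}(0,n)\le\varepsilon$ for some*
$$n=\tilde O\Big(\varepsilon^{-5}\min\{n_1^{3/2},\ n_0+n_1\}+\varepsilon^{-15}\Big). \tag{1}$$

Theorem 1 (see Appendix A.4 for the proof) places two limits on the value of target data, with constants that do not depend on the model. Up to the stated losses, a target observation is worth at most one source observation. Even complete knowledge of $Q$ is worth at most an increase of the source sample from $n_1$ to $n_1^{3/2}$. The powers of $\varepsilon$ are not optimized.

## 4 Policy Adaptation With and Without Target Data

### 4.1 Learning from the Source Alone

A finite adaptation dimension does not allow us to estimate either $\tau$ or $w$. It does provide a short list of *hints*, one of which gives at each point either the sign of $\tau$ or the values of $w$ and of the benchmark policy. A hint on a set $U$ is a pair $h=(\omega_h,a_h)$, where $\omega_h:U\to[0,1]$ is a confidence and $a_h:U\to\{0,1\}$ is an action.

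**Lemma 1 (Hints).** *Let $D=D(\gamma,\beta)<\infty$, $n\ge2$ and $K\ge1$. Suppose that $|U|\le n$ and that $U$ is covered by $K$ sets of the form $\{\pi\ne\pi'\}$ with $\pi,\pi'\in\Pi$. There is a family $H$ of hints on $U$ with*
$$\log|H|\le CKD\log^2(n/\beta)$$
*such that, for every $(\tau,w,\pi)\in\mathcal T\times\mathcal W\times\Pi$, some $h\in H$ satisfies*
$$w(x)\tau(x)\{\pi(x)-p\}\le\omega_h(x)\tau(x)\{a_h(x)-p\}+2\gamma+5\beta \tag{2}$$
*for all $x\in U$ and $p\in[0,1]$.*

Lemma 1 (see Appendix A.1 for the proof) reduces the problem to competing with finitely many hints. Write $n=n_1$ and define the scores
$$\Gamma_t=\kappa\,Y_t\,\frac{A_t-e_1(X_t)}{e_1(X_t)\{1-e_1(X_t)\}}.$$
They satisfy $|\Gamma_t|\le1$ and $\mathbb E[\Gamma_t\mid X_t]=\kappa\tau(X_t)$.

**Algorithm 1: Source-Only Policy Adaptation**

**Input:** The source dataset, scales $\gamma,\beta$, an integer $K\ge1$, and a fixed $\pi_0\in\Pi$.

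**Stage 1.** Given covariates $x_1,\dots,x_n$, start with $U=\emptyset$. While some $\pi\in\Pi$ differs from $\pi_0$ at more than $n/K$ indices $t$ with $x_t\notin U$, add these points to $U$. Take $H$ from Lemma 1 and set $\eta=\min\{1/2,\sqrt{\log(2|H|)/n}\}$. All choices are fixed functions of $x_1,\dots,x_n$.

**Stage 2.** Set $q_1\equiv1$ on $H$. For $t=1,\dots,n$, if $x_t\notin U$, put $p_t=\pi_0(x_t)$ and $g_t\equiv0$. Otherwise put, with $0/0=0$,
$$p_t=\frac{\sum_hq_t(h)\omega_h(x_t)a_h(x_t)}{\sum_hq_t(h)\omega_h(x_t)},\qquad g_t(h)=\omega_h(x_t)\Gamma_t\{a_h(x_t)-p_t\}.$$
Update $q_{t+1}(h)=q_t(h)\{1+\eta g_t(h)\}$. This defines functions $p_t(x_1,\dots,x_n;\Gamma_1,\dots,\Gamma_{t-1})$.

**Output:**
$$\hat\pi(x)=\frac1n\sum_{t=1}^np_t(X_1,\dots,X_{t-1},x,X_{t+1},\dots,X_n;\Gamma_1,\dots,\Gamma_{t-1}).$$

**Theorem 2 (Regret Bound).** *For every model, all $\gamma,\beta$ and $n_1\ge2$,*
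$$\mathrm{Reg}(0,n_1)\le C\left[\gamma+\beta+\left(\frac{\{D(\gamma,\beta)+1\}\log^2(n_1/\beta)}{n_1}\right)^{1/3}\right].$$
*If $\Pi$ contains the two constant policies, the exponent $1/3$ can be replaced by $1/2$.*

Theorem 2 (see Appendix A.2 for the proof) uses one learner for all targets allowed by $\mathcal W$. The proof also permits an estimate $\hat e_1\in[\kappa,1-\kappa]$ fitted on independent data, at the additional cost $C\,\mathbb E\|\hat e_1-e_1\|_{L^1(P)}$.

### 4.2 Learning with Target Covariates

We next show that every hard set is an obstacle, however the target data are used.

**Theorem 3 (Lower Bounds).** *For every model and every integer $d$ with $C(\gamma\beta^2)^{-4}\le d\le D(\gamma,\beta)$,*

*(i) $\mathrm{Reg}(\infty,n_1)\ge c\gamma\beta^2$ whenever $n_1\le c\,d^{2/3}/\log^3d$;*

*(ii) $\mathrm{Reg}(n_0,n_1)\ge c\gamma\beta$ whenever $n_0+n_1\le c\gamma\beta\,d/\log^6d$.*

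Part (i) of Theorem 3 (see Appendix A.3 for the proof) goes beyond the birthday threshold $\sqrt d$, at which covariate values start to repeat. Since $\mathbb E_Pw$ is unknown, two models with opposite optimal decisions can agree on the statistics of single observations and of pairs. The learner must see some value three times, which takes about $d^{2/3}$ observations. Triples can also be enough.

**Theorem 4 (Sharpness).** *Let $\mathcal X=\{1,\dots,k\}$, $\mathcal T=[-1,1]^k$ and $\mathcal W=\{1/2,1\}^k$, and let $\Pi$ consist of the two constant policies. For $\varepsilon\in(0,1/2]$, we have $\mathrm{Reg}(n_0,n_1)\le\varepsilon$ whenever*
$$n_1\ge C\varepsilon^{-4}k^{2/3}\quad\text{and}\quad n_0\ge C\varepsilon^{-6}k\log(k/\varepsilon).$$

The model in Theorem 4 (see Appendix A.5 for the proof) has $D(\gamma,\beta)=k$ for $\beta\le1/4$. Fix a small $\varepsilon$. By Theorems 2–4, regret $\varepsilon$ is attainable in this model exactly when
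$$\min\{n_1^{3/2},\,n_0+n_1\}\gtrsim k,$$
up to logarithms. Both terms of the minimum in (1) are therefore sharp.

These results concern a fixed accuracy. For finite classes we can also determine the dependence on the accuracy.

**Theorem 5 (Finite Classes).** *Let $\ell_\Pi,\ell_W\ge1$, $n_1\ge2$ and $m=\min\{n_0,n_1\}$. The supremum of $\mathrm{Reg}(n_0,n_1)$ over all covariate spaces, propensity scores and models with $\log|\Pi|\le\ell_\Pi$ and $\log|\mathcal W|\le\ell_W$ is, within constant factors,*
$$\min\left\{1,\ \sqrt{\frac{\ell_\Pi}{n_1}}+\frac{\ell_W}{\sqrt{n_1(\ell_W+m)}}\right\}.$$

The rate in Theorem 5 (see Appendix A.6 for the proof) has no term of order $n_0^{-1/2}$, although the error of the efficient reward estimator generally has one. Target covariates do not improve this rate until $n_0$ exceeds $\ell_W$, and they stop improving it at $n_0=n_1$. If $\ell_W\le\ell_\Pi$, they do not improve it at all.

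### 4.3 Generalizing to the Entire Domain

Liu et al. also consider the reward under the mixture $qP+(1-q)Q$. To cover it, add the constant function $1$ to $\mathcal W$. This raises $D$ by at most one, since a single function realizes at most one pattern. Theorem 2 then bounds the regret against each benchmark policy under both $P$ and $Q$, and hence under every mixture. The learner does not need to know $q$.

## 5 Examples

**Logistic sampling scores.** Let $\mathcal W$ consist of the functions $\exp(\theta_0+\theta^\top x)$ with range in $[\kappa,1]$. Let $\Pi$ be the linear threshold rules in $p$ dimensions, and leave $\tau$ unrestricted. Then $D\le p+1$, so the regret is $\tilde O(\sqrt{p/n_1})$ without target data.

**Neither nuisance class is learnable.** On the rational unit square, let $\mathcal T$ consist of the functions that are nondecreasing in both coordinates. Let $\mathcal W$ consist of those that are nondecreasing in the first and nonincreasing in the second. Each class shatters arbitrarily large subsets of one diagonal.

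However, a set shattered by $\mathcal T$ at threshold zero is an antichain, and every $w$ is nondecreasing along it. If $\mathcal W$ also $\beta$-shatters this set, consecutive thresholds differ by at least $2\beta$. For linear threshold rules we obtain $D\le\max\{3,1/(2\beta)\}$, and the source-only regret is $\tilde O(n_1^{-1/3})$.

**Only the sign of the effect is structured.** Suppose that $\{\tau>0\}$ is a halfspace, while $|\tau|$, $w$ and the benchmark policy are arbitrary. Then $D\le p+1$, and the regret is again $\tilde O(\sqrt{p/n_1})$. If Definition 1 allowed nonzero thresholds for $\mathcal T$, the dimension of this model would be infinite.

**Leaving $\Pi$ is essential.** Let $P$ be uniform on two points, $\tau=(1,-1)$ and $\mathcal W=\{(1,\frac12),(\frac12,1)\}$, and let $\Pi$ consist of the constant policies. The average effect in the target is $\pm1/3$, and the source data do not reveal its sign. A source-only learner confined to $\Pi$ has worst-case regret at least $1/6$.

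## 6 Related Work

**Policy Learning and Covariate Shift.** Kitagawa and Tetenov [2018] and Athey and Wager [2021] bound regret by the VC dimension of $\Pi$. Uehara et al. [2020] and Liu et al. [2025] use efficient reward estimators under covariate shift, and Lee and Ma [2025] give learning bounds for doubly robust adaptation. Hanneke and Kpotufe [2019] study the value of target data under transfer-exponent conditions.

**Learning Without Target Data.** The idea that one predictor can serve a whole class of reweightings comes from universal adaptability [Kim et al., 2022; Kim and Perdomo, 2023] and multi-group learning [Rothblum and Yona, 2021; Tosh and Hsu, 2022]. Source-only learnability for individually small $\Pi$ and $\mathcal W$ is essentially contained in that work.

Hu and Peale [2023] introduced dimensions based on sets shattered by two classes, and used them to characterize comparative learning and multiaccuracy. Definition 1 builds on their idea. The new points here are the exact condition for policy adaptation, its necessity even for learners that know $Q$, and the sharp exchange law.

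Lemma 1 adapts the halving argument of Alon et al. [2021] to a pair of classes. Stage 2 uses the confidence-weighted experts of Blum and Mansour [2007] with the update of Cesa-Bianchi et al. [2007].

**Lower Bounds.** Ben-David and Urner [2012] prove a square-root lower bound in the domain size for a particular adaptation problem. Zeng et al. [2024] use moment matching, in the manner of Wu and Yang [2016], for treatment effect estimation with unrestricted discrete covariates. Theorem 3 concerns regret and holds inside every model. Its proof combines moment matching with a counting argument of Alon et al. [1997].

## 7 Conclusion

One dimension determines whether a policy can be adapted under bounded covariate shift. Target covariates never change this answer, and the savings they provide obey the sharp law $\min\{n_1^{3/2},n_0+n_1\}$. These results are statistical, and Algorithm 1 need not be computationally efficient. The exact dependence on $\varepsilon$ for an individual model remains open, as does a characterization for learners confined to $\Pi$.

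## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Encoding.** Encode $\tau(x)$ by the sign $+1$ if $\tau(x)\ge\gamma$, by $-1$ if $\tau(x)\le-\gamma$, and by $0$ otherwise. Encode $(w(x),\pi(x))$ by the label $(\lfloor w(x)/\beta\rfloor,\pi(x))$, which consists of a level and an action. The set $\Lambda$ of labels has at most $3/\beta$ elements. Two labels *conflict* if their actions differ or their levels differ by at least $3$.

Let $F_0$ and $B_0$ be the sets of encodings on $U$ of $\mathcal T$ and of $\mathcal W\times\Pi$. For $F\subset F_0$ and $B\subset B_0$, a *cube* of $(F,B)$ is a set $S\subset U$, with a conflicting pair of labels at each of its points, such that

- $F$ realizes every pattern in $\{\pm1\}^S$, and
- $B$ realizes every selection from the pairs.

Let $\Phi(F,B)$ be the number of cubes. It is zero if $F$ or $B$ is empty. Otherwise it is at least one, because of the empty cube.

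In any cube, the points at which the two actions differ form a hard set of type (a). The other points are $\beta$-shattered by $\mathcal W$, with threshold $(j+2)\beta$ where $j$ is the lower level. They therefore split into at most $K$ hard sets of type (b). Hence
$$\Phi(F_0,B_0)\le(1+n|\Lambda|^2)^{(K+1)D}. \tag{3}$$

**Heavy cells.** Fix $x\in U$. Let $F_s$ and $B_\lambda$ be the subfamilies that take the values $s$ and $\lambda$ at $x$. If $\lambda$ and $\lambda'$ conflict, then
$$\Phi(F_{+1},B_\lambda)+\Phi(F_{-1},B_{\lambda'})\le\Phi(F,B). \tag{4}$$
Indeed, each cube counted on the left omits $x$ and is a cube of $(F,B)$. A cube counted twice yields a further cube of $(F,B)$, obtained by adjoining $x$ with the pair $\{\lambda,\lambda'\}$.

Call a cell $(s,\lambda)\in\{\pm1\}\times\Lambda$ *heavy* if $\Phi(F_s,B_\lambda)>\Phi(F,B)/2$. By (4), heavy cells of opposite signs have labels that do not conflict. Define a default hint $(\omega,a)$ at $x$ by the first applicable rule.

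1. If no heavy cell has sign $-1$, use $(1,1)$.
2. If no heavy cell has sign $+1$, use $(1,0)$.
3. Otherwise, all heavy cells have the same action $a$, and their levels differ by at most $4$. Choose one such level $j$ and use $(j\beta,a)$.

**Construction of $H$.** Given $(\tau,w,\pi)$, scan $U$ in a fixed order, starting from $(F,B)=(F_0,B_0)$. Let $(s,\lambda)$ be the encoding of the triple at the current point. If $s=0$ or $(s,\lambda)$ is heavy, output the default hint and keep $(F,B)$. Otherwise make a *correction*: output $(1,1\{s=+1\})$ and replace $(F,B)$ by $(F_s,B_\lambda)$.

Each correction at least halves $\Phi$. The encodings of the triple are never removed, so $\Phi$ stays at least one. There are thus at most $M=\lfloor\log_2\Phi(F_0,B_0)\rfloor$ corrections. Their positions and cells determine the entire output. The family $H$ of outputs therefore has at most $(1+2n|\Lambda|)^M$ members, and (3) gives the stated bound.

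**Verification of (2).** If $s=0$, both products in (2) have absolute value at most $\gamma$. If $s\ne0$ and we made a correction or used rule 1 or 2, the hint is $(1,a)$ with $a=1\{\tau>0\}$. In that case
$$w\tau(\pi-p)\le w\tau(a-p)\le\tau(a-p).$$
In the remaining case, $a=\pi(x)$ and $|\omega-w(x)|\le5\beta$. ∎

### A.2 Proof of Theorem 2

We may assume $D<\infty$. Stage 1 stops after fewer than $K$ rounds, so Lemma 1 applies.

The choice of $p_t$ gives $\sum_hq_t(h)g_t(h)=0$, so the total weight remains $|H|$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, every $h$ satisfies $\eta\sum_tg_t(h)-\eta^2n\le\log|H|$. Using the trivial bound $n$ when $\eta=1/2$, we obtain
$$\sum_{t=1}^ng_t(h)\le2\sqrt{n\log(2|H|)}. \tag{5}$$
This holds for every data sequence, even if the confidences depend on the past.

Fix $\pi\in\Pi$. The variable $X_t$ is independent of the other covariates and of $\Gamma_1,\dots,\Gamma_{t-1}$, jointly. Hence
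$$(\mathbb E_Pw)\{R(\pi)-\mathbb ER(\hat\pi)\}=\frac1n\sum_{t=1}^n\mathbb E\big[w(X_t)\tau(X_t)\{\pi(X_t)-p_t\}\big]. \tag{6}$$

By the stopping rule, the indices with $X_t\notin U$ contribute at most $1/K$. For the other indices, condition on all covariates and choose $h$ satisfying (2). Given the covariates and the earlier scores, $\Gamma_t$ has mean $\kappa\tau(X_t)$. By (2) and (5), the right side of (6) is therefore at most
$$\frac1K+2\gamma+5\beta+C\sqrt{K\xi},\qquad \xi=\frac{(D+1)\log^2(n/\beta)}{n}.$$

If $\xi\ge1$, the theorem is trivial. Otherwise take $K=\lceil\xi^{-1/3}\rceil$ and use $\mathbb E_Pw\ge\kappa$.

If $\Pi$ contains both constant policies, take $U=\{x_1,\dots,x_n\}$ instead. Lemma 1 then applies with $K=1$, and the term $1/K$ is absent.

Finally, using $\hat e_1$ changes the conditional mean of $\Gamma_t$ by at most $C|\hat e_1-e_1|(X_t)$. This gives the remark after the theorem. ∎

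### A.3 Proof of Theorem 3

Shattering constrains function values only through inequalities, and the exact values could reveal information to the learner. The first lemma removes this difficulty by the counting argument of Alon et al. [1997].

**Lemma 2.** *Suppose that a class $\mathcal F$ of $[-1,1]$-valued functions $\beta$-shatters a set $S$ of size $s\ge1$ with thresholds $r_x$. Let $\delta\in(0,1)$ and $B=3s\lceil2/\delta\rceil^2$. There is a subset $S'$ with*
$$|S'|\ge\lfloor s/\log_2B\rfloor/\log_2B,$$
*and there are values $f_x^-\le r_x-\beta$ and $f_x^+\ge r_x+\beta$ attained by members of $\mathcal F$, such that every selection from the pairs $\{f_x^-,f_x^+\}$ is uniformly within $\delta$ of a member of $\mathcal F$ on $S'$.*

*Proof.* At each $x$, split the low range $[-1,r_x-\beta]$ and the high range $[r_x+\beta,1]$ into at most $\lceil2/\delta\rceil$ intervals each, of length at most $\delta$. Encode $2^s$ shattering functions as words of intervals. A *box* of a family of words is a set of points, with one low and one high interval at each, on which the family realizes all selections.

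We claim that any $N\ge B^j$ of these words have at least $2^j$ boxes. For $j=0$, use the empty box. For $j\ge1$, form at least $N/3$ disjoint pairs of words. Each pair has a point at which one word is low and the other is high. At least $N/B$ pairs share this point and both intervals. Their low words and their high words each have at least $2^{j-1}$ boxes, by induction. These counts add as in (4), which proves the claim.

There are at most $B^k$ boxes with at most $k$ points. The largest box therefore has the stated size. Choose an attained value in each of its intervals. ∎

**Reduction to two values.** Take a hard set of size $d$ and put $\delta=d^{-3}$. Apply Lemma 2 to $\mathcal T$. In case (b), apply it again to $\mathcal W$ on the resulting subset. We obtain points $1,\dots,k$ with $cd/\log^4d\le k\le d$, and values
$$t_i^-\le-\gamma,\qquad t_i^+\ge\gamma,\qquad\text{and, in case (b),}\quad\kappa\le w_i^-\le w_i^+-2\beta,\quad w_i^+\le1.$$
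The hypothesis on $d$ gives
$$k^{1/3}\ge C/(\gamma\beta^2), \tag{7}$$
with $C$ as large as we need.

We use targets $Q$ supported on these points, sources $P\propto Q/w$, and Bernoulli outcomes $Y(a)$ with mean $\{1+(2a-1)\tau\}/2$. We may proceed as if every selection of the above values belonged to the model. Indeed, keep $Q$ and replace the selected $\tau$ and $w$ by class members within $\delta$. The law of one source observation changes by at most $C\delta$ in total variation. The regret of a fixed policy changes by at most $\delta$. Since $n_1\le d$, the expected regret changes by at most $C/d^2$, which is negligible by (7).

Note that a law on $\{t_i^-,t_i^+\}$ can have any mean in $[-\gamma,\gamma]$.

**Case (a).** Fix $w\in\mathcal W$ and let $Q$ be uniform, so that $P_i\le1/(\kappa k)$. Draw the $\tau_i$ independently with mean zero. Then
$$\mathbb E\max\{\tau_i,0\}=\frac{t_i^+|t_i^-|}{t_i^++|t_i^-|}\ge\frac\gamma2.$$
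On the event that $i$ is absent from the source sample, $\tau_i$ is independent of the data. Thus $\mathbb E[\tau_i\hat\pi(i)]\le n_1/(\kappa k)$. Since $\Pi$ realizes every pattern, the average regret is at least $\gamma/2-n_1/(\kappa k)$, even when $Q$ is known. With (7), this proves both (i) and (ii).

**Case (b).** Exchange the names of the treatments at some points, so that the two disagreeing policies equal $1$ and $0$ on $\{1,\dots,k\}$. We use the following lemma twice.

**Lemma 3.** *Let $\theta$ be a uniform sign. Given $\theta$, draw independent triples $(u_i,v_i,\tau_i)\in[1,L]^2\times\{t_i^-,t_i^+\}$, and set $P\propto u$ and $Q\propto v$. Let $J\ge1$ and $\Delta>0$. Suppose that, for every $i$,*

- *$\mathbb E_\theta[u_i^jv_i^l\tau_i^r]$ does not depend on $\theta$ for nonnegative integers with $j+l\le J$ and $r\le\min\{1,j\}$;*
- *$\theta\,\mathbb E_\theta[v_i\tau_i]\ge\Delta\,\mathbb Ev_i$ for both values of $\theta$.*

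*If $N>0$ and $2\max\{n_0,n_1\}\le N\le k/(4L)$, every learner has average regret at least*
$$\frac\Delta2\Big\{1-k\Big(\frac{4NL}k\Big)^{J+1}\Big\}-\frac{2NL}k-\frac L{\sqrt k}-\frac{16}N. \tag{8}$$

*Proof.* Put $\nu=N/k$. At each point $i$, draw independent Poisson numbers of source and target observations, with means $\nu u_i$ and $\nu v_i$. Each total has mean at least $N$, so it falls below $N/2$ with probability at most $4/N$. Run the learner on randomly ordered subsamples of the required sizes, and output $0$ if there are too few observations. Regret lies in $[-1,1]$, so its expectation changes by at most $16/N$.

Consider $j_0$ target observations and $j_1$ source observations at $i$, with specified values of $(A,Y)$. The conditional probability of this outcome is
$$e^{-\nu(u_i+v_i)}\frac{(\nu u_i)^{j_1}(\nu v_i)^{j_0}}{j_1!\,j_0!}\,f(\tau_i),$$
where $f$ is the probability of the specified values. The function $f$ is affine on the two possible values of $\tau_i$, and it is constant when $j_1=0$.

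Expand in powers of $\nu$. By the moment condition, the terms of degree at most $J$ have the same expectation for both signs. The absolute values of the terms of degree $s$, summed over all outcomes, total at most $(4\nu L)^s/s!$. Summing over $s>J$ and over $i$ shows that the two laws of the full data have total variation distance
$$\mathrm{TV}\le k(4\nu L)^{J+1}.$$

With $V=\sum_iv_i$, the regret is at least
$$\frac1V\sum_iv_i\tau_i\big(1\{\theta=1\}-\hat\pi(i)\big).$$
Replacing the denominator by $\mathbb EV$ costs at most $\mathbb E|V-\mathbb EV|/\mathbb EV\le L/\sqrt k$.

Next replace $\hat\pi(i)$ by $\tilde\pi_i$, the output at $i$ after all observations at $i$ have been deleted. Given the parameters, $i$ is observed with probability at most $2\nu L$, so this costs at most $2\nu L$.

Given $\theta$, the variable $\tilde\pi_i$ is independent of $(v_i,\tau_i)$. The remaining expectation is therefore at least
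$$\frac{\Delta}{2\,\mathbb EV}\sum_i\mathbb Ev_i\,\big(1-\mathbb E_{+}\tilde\pi_i+\mathbb E_{-}\tilde\pi_i\big)\ge\frac\Delta2(1-\mathrm{TV}).\qquad∎$$

**Proof of (i) in case (b).** Take $v_i\equiv1$. Then $Q$ is always uniform, so revealing it gives no information and we may apply Lemma 3 with $n_0=0$.

Let $u_i=1/w_i$ when $\theta=1$, and $u_i=(1+\beta)/w_i$ when $\theta=-1$. In both cases $Q\propto wP$, and we may take $L=2/\kappa$. Fix $i$. The four possible values of $u_i$ interlace:
$$y_1=\frac1{w_i^+}\ <\ y_2=\frac{1+\beta}{w_i^+}\ <\ y_3=\frac1{w_i^-}\ <\ y_4=\frac{1+\beta}{w_i^-}.$$
Consecutive gaps are at least $\beta$, because $w_i^+/w_i^-\ge1+2\beta$.

Let $\lambda_j=\prod_{l\ne j}(y_j-y_l)^{-1}$ be the divided-difference weights. Their signs are $-,+,-,+$, and
$$\sum_j\lambda_jy_j^s=0\quad(s=0,1,2),\qquad\sum_j\frac{\lambda_j}{y_j}=-\frac1{y_1y_2y_3y_4}.$$
Put $Z=|\lambda_1|+|\lambda_3|=\lambda_2+\lambda_4$. Give $y_j$ probability $|\lambda_j|/Z$, using $j\in\{1,3\}$ when $\theta=1$ and $j\in\{2,4\}$ when $\theta=-1$. These two laws of $u_i$ agree on all quadratic polynomials.

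With $h=y_3-y_1\ge2\beta$, we have $Z\le2/(\beta^2h)$. Hence
$$\mathbb E_+[1/u_i]-\mathbb E_-[1/u_i]=\frac1{Zy_1y_2y_3y_4}\ge c\beta^2h.$$
Let $b$ be the midpoint of these two expectations, and draw $\tau_i$ with conditional mean
$$g(u_i)=\gamma\,\frac{1/u_i-b}{1/y_1-1/y_4}\in[-\gamma,\gamma].$$

Both $ug(u)$ and $u^2g(u)$ are polynomials of degree at most two. The moment condition therefore holds with $J=2$. Also, $1/y_1-1/y_4\le y_4-y_1=h+\beta y_3\le Ch$, so the second condition holds with $\Delta=c\gamma\beta^2$.

Take $N=k^{2/3}/(8L)$. Then (8) is at least $7\Delta/16-Ck^{-1/3}$, which is at least $\Delta/4$ by (7). Since $N/2\ge cd^{2/3}/\log^3d$, part (i) follows.

**Proof of (ii) in case (b).** Let $J=\lceil\log_2k\rceil+2$. Let $y_0,\dots,y_J$ be the extremal points of the Chebyshev polynomial $T_J$ rescaled to $[1,1+4J^2]$. Let $\lambda_j$ be the value at zero of the $j$th Lagrange basis polynomial for these nodes. Then
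$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jy_j^s=0\quad(1\le s\le J).$$
The signs of the $\lambda_j$ alternate, so interpolating the Chebyshev polynomial gives
$$\sum_j|\lambda_j|=T_J\Big(1+\frac1{2J^2}\Big)\le\cosh1<2.$$

Let $u_i=y_j$ with probability proportional to $|\lambda_j|/y_j$, and put $\chi(y_j)=\operatorname{sign}\lambda_j$. Then
$$\mathbb E[\chi(u_i)u_i]\ge\tfrac12\mathbb Eu_i,\qquad\mathbb E[\chi(u_i)u_i^s]=0\quad(2\le s\le J).$$

Draw an independent uniform sign $\rho_i$. Set $w_i=w_i^{\rho_i}$ and $v_i=u_iw_i/\kappa$, and give $\tau_i$ the conditional mean $\theta\gamma\rho_i\chi(u_i)$. We may take $L=(1+4J^2)/\kappa$. The law of $(u_i,v_i)$ does not depend on $\theta$, and
$$\mathbb E_\theta[u_i^jv_i^l\tau_i]=\theta\gamma\kappa^{-l}\,\mathbb E[\chi(u_i)u_i^{j+l}]\ \mathbb E[\rho_iw_i^l].$$
Suppose that $j\ge1$ and $j+l\le J$. If $l=0$, the second expectation on the right vanishes, and if $l\ge1$, the first one does. The moment condition therefore holds. Taking $(j,l)=(0,1)$ verifies the second condition with $\Delta=\gamma\beta/2$.

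Take $N=\gamma\beta k/(32L)$. Then (8) is at least
$$\frac{7\Delta}{16}-\frac\Delta8-\frac L{\sqrt k}-\frac{16}N\ge\frac\Delta4,$$
by (7). Since $N/2\ge c\gamma\beta d/\log^6d$, part (ii) follows. ∎

### A.4 Proof of Theorem 1

Theorem 2 shows that (i) implies (iii), and (iii) implies (ii) by monotonicity. If some $D(\gamma,\beta)$ is infinite, Theorem 3(i) gives $\mathrm{Reg}(\infty,n_1)\ge c\gamma\beta^2$ for every $n_1$. Thus (ii) implies (i).

For (1), let $\gamma=\beta$ be a small constant multiple of $\varepsilon$, so that they contribute at most $\varepsilon/2$ in Theorem 2. If the constant in the hypothesis is small enough, then $\mathrm{Reg}(\infty,n_1)\le\mathrm{Reg}(n_0,n_1)$ lies below both lower bounds of Theorem 3. Every integer $d\le D(\gamma,\beta)$ must therefore satisfy either $d\le C\varepsilon^{-12}$ or both of
$$d^{2/3}/\log^3d\le Cn_1,\qquad d/\log^6d\le C\varepsilon^{-2}(n_0+n_1).$$
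It follows that
$$D(\gamma,\beta)=\tilde O\big(\varepsilon^{-2}\min\{n_1^{3/2},n_0+n_1\}+\varepsilon^{-12}\big).$$
By Theorem 2, $\tilde O(\varepsilon^{-3}(D+1))$ source observations suffice. ∎

### A.5 Proof of Theorem 4

Let $Z=\mathbb E_Pw\in[1/2,1]$ and $r_i=P_i/Q_i\in\{Z,2Z\}$, ignoring points of mass zero. Put $M_j=\mathbb E_Qr^j$ and $S_j=\mathbb E_Q[r^j\tau]$, so that $M_0=M_1=1$. We estimate $S_0$ and treat everyone if and only if the estimate is positive. The regret is at most the estimation error.

**Estimating four moments.** Let $\delta=c\varepsilon^2\le1/4$. Let $\hat Q$ be the empirical target law, with $\hat Q=Q$ if $n_0=\infty$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat Q_i-Q_i|\le\delta\max\{Q_i,\delta/k\}\quad\text{for all }i.$$
Condition on such a target sample, and let $I=\{i:\hat Q_i\ge\delta/k\}$. Then $Q(I^c)\le2\delta$. On $I$ we have $Q_i\ge\delta/(2k)$ and $|\hat Q_i/Q_i-1|\le2\delta$.

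For $j=2,3$, estimate $M_j$ by averaging
$$1\{X_1=\dots=X_j\in I\}/\hat Q_{X_1}^{\,j-1}$$
over ordered $j$-tuples of distinct source observations. For $j=1,2$, estimate $S_j$ in the same way, with the extra factor $\Gamma_1/\kappa$. Each bias is at most $C\delta$.

Two terms that share $s\ge1$ observations have covariance at most
$$C\sum_{i\in I}P_i^{2j-s}/Q_i^{2j-2}+C\le C\sum_{i\in I}Q_i^{2-s}+C.$$
Each variance is therefore at most
$$C\Big(\frac1{n_1}+\frac k{n_1^2}+\frac{k^2}{\delta n_1^3}\Big)\le C\delta^2.$$
The largest error $\hat\delta$ of the four estimates thus satisfies $\mathbb E\hat\delta\le C\delta$.

**Recovering $S_0$.** For $z\in[1/2,1]$, let $\phi_z(r)=(r-z)(r-2z)$. The quantities
$$\mathbb E_Q\phi_z=M_2-3z+2z^2,\qquad\mathbb E_Q[r\phi_z]=M_3-3zM_2+2z^2$$
both vanish at $z=Z$. Choose $\hat z$ to minimize the sum of the absolute values of their estimates. At $\hat z$, both true quantities are at most $C\hat\delta$ in absolute value.

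Since $\phi_Z(r)=0$, we have $\phi_{\hat z}(r)=3(Z-\hat z)r+2(\hat z^2-Z^2)$. Multiplying by $\phi_{\hat z}(r)$ and integrating gives $\mathbb E_Q\phi_{\hat z}^2\le C\hat\delta$. Finally,
$$2\hat z^2S_0=3\hat zS_1-S_2+\mathbb E_Q[\tau\phi_{\hat z}].$$
Hence $(3\hat z\hat S_1-\hat S_2)/(2\hat z^2)$ estimates $S_0$ within $C(\hat\delta+\hat\delta^{1/2})$. The expected regret is at most $C\sqrt\delta+\delta\le\varepsilon$. ∎

### A.6 Proof of Theorem 5

Write $\ell=\ell_W$.

**Upper bound.** We may assume $\ell\le n_1$, since otherwise the claimed rate is of constant order. From the target data and $\lfloor n_1/2\rfloor$ source observations, we first construct $\hat w\in\mathcal W$ with
$$\mathbb E\operatorname{Var}_P(w/\hat w)\le C\ell/(\ell+m). \tag{9}$$
If $m\le2\ell$, any choice works.

Otherwise, form $\lfloor m/2\rfloor$ pairs of one source and one target covariate, and order each pair at random. Given the ordered pair $(x,x')$, the second member is the target one with probability
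$$f_w(x,x')=\frac{w(x')}{w(x)+w(x')}.$$
Let $\hat w$ be the least squares fit over $\mathcal W$. The standard bound for bounded, correctly specified regression over a finite class gives $\mathbb E\|f_{\hat w}-f_w\|_2^2\le C\ell/m$ under the law of a pair. This law has density at least $\kappa$ with respect to $P\otimes P$, and
$$|f_{\hat w}-f_w|(x,x')\ge\frac{\kappa^2}4\Big|\frac w{\hat w}(x)-\frac w{\hat w}(x')\Big|.$$
This proves (9).

Now use the remaining $n=\lceil n_1/2\rceil$ source observations. For $v\in\mathcal W$, let $s_v\in[\kappa,1/\kappa]$ be the average of $v/\hat w$ over their covariates. Put $\tilde v=v/s_v$ and $\delta_t(v)=\tilde v(x_t)-\hat w(x_t)$. Then $|\delta_t(v)|\le1/\kappa$, and (9) gives
$$\mathbb E\sum_t\delta_t(w)^2\le Cn\ell/(\ell+m).$$

Run Stage 2 on all points, with one hint for each $\pi\in\Pi$. Its action is $\pi(x_t)$ and its confidence is $\kappa\omega_{\pi,t}$. Here $\omega_{\pi,t}$ is the average of $\tilde v(x_t)$ over $v\in\mathcal W$, with weights proportional to
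$$\prod_{i<t}\{1+\eta'\delta_i(v)z_{\pi,i}\},\qquad z_{\pi,i}=\Gamma_i\{\pi(x_i)-p_i\},\qquad\eta'=\frac\kappa4\sqrt{\frac{\ell+m}n}\le\frac\kappa2.$$

At step $t$, the sum of these weights is multiplied by $1+\eta'\{\omega_{\pi,t}-\hat w(x_t)\}z_{\pi,t}$. Compare the final sum with the weight of the true $w$, using $z-z^2\le\log(1+z)\le z$. This gives
$$\sum_t\tilde w(x_t)z_{\pi,t}\le\sum_t\omega_{\pi,t}z_{\pi,t}+\frac\ell{\eta'}+\eta'\sum_t\delta_t(w)^2.$$
By (5), the first sum on the right is at most $C\sqrt{n\ell_\Pi}$. Insert this bound, multiply by $s_w\le1/\kappa$, and take expectations. Define $\hat\pi$ as in Algorithm 1. Identity (6), applied conditionally on $\hat w$, gives the claimed rate.

**Lower bound.** The term $\min\{1,\sqrt{\ell_\Pi/n_1}\}$ is the usual bound from Assouad's lemma, with $\mathcal W=\{1\}$ and $\Pi$ the set of all policies on $\lfloor\ell_\Pi\rfloor$ equally likely points.

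For the other term, let $c_0$ be a small constant and set
$$\alpha=c_0\min\{1,\sqrt{\ell/n_1}\},\qquad\zeta=c_0\sqrt{\ell/(\ell+m)}.$$
It suffices to prove a lower bound of order $\alpha\zeta$. If $\zeta\le\ell^{-1/2}$, then $\alpha\zeta\le n_1^{-1/2}$ and the first term covers it. We therefore assume $\zeta>\ell^{-1/2}$, which also forces $\ell>c_0^{-2}$.

Let $M=\lfloor e^\ell\rfloor$ and $e_1=1/2$, and let $\mu$ be uniform on $\mathcal X=\{\pm1\}^M$. Leave $\tau$ unrestricted, let $\Pi$ consist of the constant policies, and let $\mathcal W$ consist of the functions $(1+\zeta x_j)/(1+\zeta)$. Draw an index $j$ and a sign $\theta$ uniformly. With the Bernoulli outcomes of Appendix A.3, set
$$\begin{aligned}
dP&=d\mu,& dQ&=(1+\zeta x_j)\,d\mu,&\tau&=\theta\alpha x_j&&\text{if }n_0\le n_1,\\
dP&=(1-\zeta x_j)\,d\mu,& dQ&=d\mu,&\tau&=\theta\alpha(x_j+\zeta)&&\text{if }n_0>n_1.
\end{aligned}$$
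In both cases $\tau\,dQ=\theta\alpha(x_j+\zeta)\,d\mu$. In the second case the target data carry no information.

Let $L_{\theta,j}$ be the likelihood ratio of the data against the null model $P=Q=\mu$, $\tau=0$, whose expectation we denote by $\mathbb E_0$. Each observation contributes a factor $1+x_j\psi$, where $\psi$ does not depend on $x$. Hence $\mathbb E_0[L_{\theta,j}L_{\theta,j'}]=1$ for $j\ne j'$, and
$$\mathbb E_0L_{\theta,j}^2\le\exp\{2(n_1\alpha^2+m\zeta^2)\}\le e^{\ell/2}.$$
For each $\theta$, the mixture over $j$ thus has $\chi^2$-divergence at most $e^{\ell/2}/M$ from the null. Its total variation distance from the null is at most $e^{-\ell/4}$.

Bessel's inequality gives $\sum_j(\int x_j\hat\pi\,d\mu)^2\le1$. By Cauchy–Schwarz, under the joint law of $\theta$, $j$ and the data,
$$\mathbb E\Big|\int x_j\hat\pi\,d\mu\Big|\le\sqrt{e^{\ell/2}/M}\le2e^{-\ell/4}.$$

Comparing with the constant policy $1\{\theta=1\}$, the average regret is at least
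$$\frac{\alpha\zeta}2\big(1-2e^{-\ell/4}\big)-2\alpha e^{-\ell/4}\ge\frac{\alpha\zeta}4,$$
because $\zeta>\ell^{-1/2}$ and $\ell>c_0^{-2}$. ∎
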